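# A Short Constructive Proof of Sprecher's Form of Kolmogorov's Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A short, self-contained proof is given of Sprecher's representation $f(\mathbf x)=\sum_{q=0}^m\Phi_q\big(\sum_{p=1}^n\alpha_p\psi(x_p+qa)\big)$ of continuous functions on the unit cube. It holds for all $n\ge2$, $m\ge2n$ and all bases $\gamma\ge m+2$, with his constants $a$ and $\alpha_p$ and his rate of convergence. His original function $\psi$, which is known to be defective, is replaced by one given by a single formula: spread out the digits of $x$, and average over a random shift whose digits are 0 and 1. Continuity and strict monotonicity are then immediate, and neither a recursive construction nor a category argument is needed. With Sprecher's exponents the same average gives Köppen's function. We use every second exponent instead, and show that the original ones, combined with the rule $\psi(x+1)=\psi(x)+1$, cannot give the representation on the closed cube when $\gamma\ge m+3$.*

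**Keywords**—Superpositions, Kolmogorov, Inner function, Representation of multivariate functions, Cantor measure.

## 1. INTRODUCTION

Fix integers $n\ge2$, $m\ge2n$ and $\gamma\ge m+2$, and put

$$a=\frac1{\gamma(\gamma-1)},\qquad \beta(r)=\frac{n^r-1}{n-1},\qquad \alpha_1=1,\qquad \alpha_p=\sum_{r=1}^\infty\gamma^{-(p-1)\beta(r)}\quad(2\le p\le n).$$

For $\mathbf x$ in the cube $\mathcal E^n=[0,1]^n$ write $\mathbf x_q=(x_1+qa,\dots,x_n+qa)$. We exhibit a continuous, strictly increasing function $\psi$ with $\psi(x+1)=\psi(x)+1$ such that every continuous $f:\mathcal E^n\to\mathbb R$ has the form

$$f(\mathbf x)=\sum_{q=0}^m\Phi_q\circ\xi(\mathbf x_q),\qquad \xi(\mathbf x)=\sum_{p=1}^n\alpha_p\psi(x_p),\tag{1}$$

with continuous functions $\Phi_q$ computed by a geometrically convergent algorithm. The function $\psi$ is also Hölder continuous with exponent $\ln2/\ln\gamma$. This is the version of the theorem of Kolmogorov (1957) put forward by Sprecher (1996, 1997).

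The difficulty lies in $\psi$. Sprecher defined it on terminating base-$\gamma$ fractions by a formula with special rules for runs of large digits. Köppen (2002) found that the resulting function is neither continuous nor monotonic, and proposed a recursive definition instead. Braun and Griebel (2009) proved that the recursion has a limit, that the limit is continuous and that it is monotonic, and rebuilt the argument on it; Montanelli and Yang (2020) give a summary. The shortest proofs of Kolmogorov's theorem known to us follow Hedberg (1971) and Kahane (1975); see Dzhenzher and Skopenkov (2022). They show that the inner functions permitting one approximation step for a given $f$ form an open and dense set. They then let $f$ run through a countable dense family and apply Baire's theorem. They start from rationally independent constants and give no formula for the inner functions.

Here these constructions are replaced by one average, eqn (3), whose properties follow from the way digits are added (Lemma 1). The proof needs only two further steps: a divisibility argument for the prescribed $\alpha_p$, which takes the place of rational independence (Lemma 2), and the covering argument common to the proofs just cited (Theorem 1). The proof of eqn (1) occupies Sections 2–4. Section 5 relates our function to Köppen's and explains why the exponents have been changed. Section 6 gives the Hölder estimate.

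Several ingredients are borrowed. Spreading out digits is an old way to obtain discontinuous superpositions (see Schmidt-Hieber, 2021), and it underlies Sprecher's formula. Averaging a rounding operation over a random shift is known in signal processing as dithering (Gray & Stockham, 1993). Lemma 2 is a Liouville-type truncation argument, and corresponds to the separation estimates of Sprecher (1996) and Braun and Griebel (2009). The cubes and the algorithm are those of Sprecher (1997), and the covering argument goes back to Kolmogorov (1957) and Lorentz (1966). What appears to be new is the construction of $\psi$ by averaging, together with the example in Theorem 2.

## 2. CONSTRUCTION OF $\psi$

Note that $\gamma\ge6$. Let

$$N_r=\gamma^{\beta(r)},\qquad w_r=1/N_{2r}\qquad(r\ge0),$$

so that $N_0=1$ and $N_{r+1}=\gamma N_r^n$. In this section we use only that $w_0=1$ and that each ratio $w_r/w_{r+1}$ is an integer not less than $\gamma$.

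Expand a real number as $x=\sum_{r\ge0}i_r\gamma^{-r}$, where $i_0=\lfloor x\rfloor$ and the digits $i_1,i_2,\ldots\in\{0,\dots,\gamma-1\}$ are not eventually all equal to $\gamma-1$. Set

$$g(x)=\sum_{r=0}^\infty i_rw_r.\tag{2}$$

The terms after the $k$th add up to less than $(\gamma-1)\sum_{r>k}w_r\le w_k$. Hence $g$ is strictly increasing, and so it has only countably many discontinuities. Also $g(x+1)=g(x)+1$.

Let $e_1,e_2,\dots$ be independent random digits, each equal to 0 or 1 with probability $\frac12$. With $\mathbb E$ denoting the mean, define

$$\boxed{\ \psi(x)=\mathbb E\,[\,g(x+X)-g(X)\,],\qquad X=\sum_{r=1}^\infty e_r\gamma^{-r}.\ }\tag{3}$$

For $k\ge0$ let $D_k=\gamma^{-k}\mathbb Z$ and

$$\delta_k=(\gamma-2)\sum_{r>k}\gamma^{-r}=\Big(1-\frac1{\gamma-1}\Big)\gamma^{-k}.$$

**LEMMA 1**

*(a) The function $\psi$ is continuous and strictly increasing, $\psi(0)=0$, and $\psi(x+1)=\psi(x)+1$.*

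*(b) If $d\in D_k$, then $\psi(d)$ is an integer multiple of $2^{-k}w_k$.*

*(c) If $d\in D_k$, then $\psi(d+\delta_k)=\psi(d)+(\gamma-2)\sum_{r>k}w_r$.*

*Proof*

(a) The variable $X$ takes each value with probability zero. For fixed $x$, therefore, $g$ is almost surely continuous at $x+X$, and $\psi$ is continuous at $x$ by bounded convergence. The other assertions follow at once from eqn (3) and the properties of $g$.

(b) The digits of $d+X$ after the $k$th are those of $X$, and they cancel in $g(d+X)-g(X)$. This difference is thus an integer multiple of $w_k$ that depends only on $e_1,\dots,e_k$. Its mean is an average of $2^k$ such multiples.

(c) Adding $\delta_k$ to $d+X$ changes each digit $e_r$ with $r>k$ into $e_r+\gamma-2\le\gamma-1$, so there is no carry. Almost surely infinitely many $e_r$ vanish, and then the new expansion is the one used in eqn (2). Hence $g$ increases by exactly $(\gamma-2)\sum_{r>k}w_r$. ■

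## 3. THE IMPLEMENTATION OF $\Phi_q$

Let $b_k=\big(\sum_{r>k}w_r\big)\big(\sum_{p=1}^n\alpha_p\big)$. For $\mathbf d\in D_k^n$, parts (a) and (c) of Lemma 1 show that

$$\xi\ \text{ maps }\ S_k(\mathbf d)=\prod_{p=1}^n[d_p,d_p+\delta_k]\ \text{ into }\ T_k(\mathbf d)=[\xi(\mathbf d),\ \xi(\mathbf d)+(\gamma-2)b_k].\tag{4}$$

**DEFINITION 1**

Take any continuous $\sigma:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, and put

$$\theta_k(\mathbf d;y)=\sigma\Big(\frac{y-\xi(\mathbf d)}{w_{k+1}}+1\Big)-\sigma\Big(\frac{y-\xi(\mathbf d)-(\gamma-2)b_k}{w_{k+1}}\Big).$$

This continuous function of $y$ has values in $[0,1]$ and equals 1 on $T_k(\mathbf d)$. It vanishes outside the open interval $U_k(\mathbf d)$ obtained by extending $T_k(\mathbf d)$ by $w_{k+1}$ at both ends.

For $k\ge1$ let $G_k=D_k^n\cap\mathcal E^n$. For $\mathbf d\in G_k$, let $\mathbf d^q\in D_k^n$ be the point obtained by adding $q\sum_{r=2}^k\gamma^{-r}$ to each coordinate of $\mathbf d$.

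**NOTE**

From now on $f:\mathcal E^n\to\mathbb R$ is continuous, $\|\cdot\|$ is the uniform norm, and $\epsilon>0$ and $\eta$ satisfy

$$\frac{m-n+1}{m+1}\,\epsilon+\frac{2n}{m+1}\le\eta<1.$$

Such numbers exist because $m\ge2n$.

### The Algorithm

Put $f_0=f$. For $r=1,2,\dots$ carry out the following steps.

**I. Input layer.** Choose $k=k_r\ge1$ so that $|f_{r-1}(\mathbf x)-f_{r-1}(\mathbf x')|\le\epsilon\|f_{r-1}\|$ whenever $\max_p|x_p-x'_p|\le\gamma^{-k}$.

**II. Hidden layer.** Compute $\xi(\mathbf d^q)$ and $\theta_k(\mathbf d^q;\cdot)$ for $\mathbf d\in G_k$ and $q=0,\dots,m$.

**III. Output layer.** Put

$$\Phi_q^r(y)=\frac1{m+1}\sum_{\mathbf d\in G_k}f_{r-1}(\mathbf d)\,\theta_k(\mathbf d^q;y),\qquad f_r(\mathbf x)=f_{r-1}(\mathbf x)-\sum_{q=0}^m\Phi_q^r\circ\xi(\mathbf x_q).$$

All these functions are continuous, so Step I is always possible by uniform continuity on $\mathcal E^n$.

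## 4. MATHEMATICAL ARGUMENTS AND PROOFS

We first show that the terms of $\Phi_q^r$ do not overlap. Since $N_{r+1}\ge6N_r$, summing two geometric series gives

$$\sum_{p=2}^n\sum_{r>j}N_r^{1-p}\le\frac{(6/5)^2}{N_{j+1}}<\frac2{N_{j+1}}\qquad(j\ge0).\tag{5}$$

The case $j=0$ yields $\sum_p\alpha_p<\frac43$. As $\sum_{r>k}w_r\le\frac65w_{k+1}$, we have $b_k<2w_{k+1}$. Thus $U_k(\mathbf d)$ is shorter than $2\gamma w_{k+1}$.

**LEMMA 2**

*Let $k\ge1$, and let $\mathbf d\ne\mathbf d'$ be points of $D_k^n$ with $|d_p-d'_p|\le1$ for all $p$. Then*

$$|\xi(\mathbf d)-\xi(\mathbf d')|\ge2\gamma w_{k+1}.$$

*Proof*

Put $L=2^kN_{2k}$ and $N=N_{2k+1}$, so that $N\ge\gamma N_{2k}^2\ge4L$. By Lemma 1(a) and (b), the numbers

$$H_p=L\,[\psi(d_p)-\psi(d'_p)]$$

are integers, not all zero, and $|H_p|\le L<N$.

Let $A_1=1$, and for $p\ge2$ let $A_p=\sum_{r=1}^{2k+1}N_r^{1-p}$ be the truncation of $\alpha_p$. Each $N^{p-1}A_p$ is an integer congruent to 1 modulo $\gamma$, and is therefore prime to $N$. Let $s$ be the largest index with $H_s\ne0$. The terms of $\sum_{p\le s}N^{s-1}A_pH_p$ are integers; those with $p<s$ are divisible by $N$, and the last is not. So the sum is a nonzero integer, and

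$$\Big|\sum_pA_pH_p\Big|\ge N^{1-s}\ge N^{1-n}.$$

By eqn (5), $\sum_p(\alpha_p-A_p)|H_p|\le2N/(\gamma N^n)\le\frac12N^{1-n}$. Therefore

$$|\xi(\mathbf d)-\xi(\mathbf d')|=\frac1L\Big|\sum_p\alpha_pH_p\Big|\ge\frac{N^{1-n}}{2L}\ge2N^{-n}=2\gamma w_{k+1}.\qquad■$$

For fixed $q$ and $k=k_r$, the intervals $U_k(\mathbf d^q)$ with $\mathbf d\in G_k$ are consequently pairwise disjoint. Together with eqn (4), this gives

$$\|\Phi_q^r\|\le\frac{\|f_{r-1}\|}{m+1},\qquad\text{and}\qquad\Phi_q^r\circ\xi(\mathbf x_q)=\frac{f_{r-1}(\mathbf d)}{m+1}\ \text{ if }\ \mathbf x_q\in S_k(\mathbf d^q).\tag{6}$$

**THEOREM 1**

*For every $r\ge1$ we have $\|f_r\|\le\eta\|f_{r-1}\|$.*

The representation follows directly from this.

**COROLLARY 1**

*For every $r\ge1$,*

$$\|\Phi_q^r\|\le\frac{\eta^{r-1}}{m+1}\|f\|,\qquad\Big\|f(\mathbf x)-\sum_{q=0}^m\sum_{j=1}^r\Phi_q^j\circ\xi(\mathbf x_q)\Big\|\le\eta^r\|f\|.$$

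*The functions $\Phi_q=\sum_{r\ge1}\Phi_q^r$ are continuous on $\mathbb R$, and eqn (1) holds throughout $\mathcal E^n$.*

Indeed, Theorem 1 gives $\|f_r\|\le\eta^r\|f\|$, which is the second inequality, and the first then follows from eqn (6). The first makes each series converge uniformly, and the second becomes eqn (1) as $r\to\infty$.

*Proof of Theorem 1*

Fix $\mathbf x\in\mathcal E^n$ and let $k=k_r$. For each $p$ and $q$, separate integer and fractional parts:

$$\gamma^kx_p+\frac q{\gamma-1}=\gamma^kd_{pq}+t_{pq},\qquad d_{pq}\in D_k,\quad0\le t_{pq}<1.$$

Since $0\le q\le\gamma-2$, we have $0\le d_{pq}\le1$ and $|x_p-d_{pq}|<\gamma^{-k}$. In particular, for each $q$ the point $\mathbf d=(d_{1q},\dots,d_{nq})$ lies in $G_k$. The identity $a=\sum_{j=2}^k\gamma^{-j}+\gamma^{-k}/(\gamma-1)$ gives

$$\mathbf x_q=\mathbf d^q+\gamma^{-k}(t_{1q},\dots,t_{nq}).$$

Hence $\mathbf x_q\in S_k(\mathbf d^q)$ unless some $t_{pq}$ lies in the open interval $\big(1-\frac1{\gamma-1},1\big)$.

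For fixed $p$, any two of $t_{p0},\dots,t_{pm}$ differ by a nonzero multiple of $\frac1{\gamma-1}$, so at most one of them lies in that interval. At most $n$ values of $q$ are thus excluded, and we can select $m-n+1$ values for which $\mathbf x_q\in S_k(\mathbf d^q)$. Now write

$$f_r(\mathbf x)=\sum_{q=0}^m\Big[\frac{f_{r-1}(\mathbf x)}{m+1}-\Phi_q^r\circ\xi(\mathbf x_q)\Big].$$

By eqn (6) and Step I, each selected term has absolute value at most $\epsilon\|f_{r-1}\|/(m+1)$. By eqn (6), each of the other $n$ terms has absolute value at most $2\|f_{r-1}\|/(m+1)$. The total is at most $\eta\|f_{r-1}\|$. ■

## 5. NOTES ON THE FUNCTION $\psi$

i) No sampling or integration is needed to compute $\psi$ on the grids. We have $\psi(d)=d$ on $D_0$. For $k\ge1$, $d\in D_{k-1}$ and $d'=d+\gamma^{1-k}$,

$$\begin{aligned}\psi(d+i\gamma^{-k})&=\psi(d)+iw_k\qquad(i=0,\dots,\gamma-2),\\ \psi(d+(\gamma-1)\gamma^{-k})&=\tfrac12\big[\psi(d)+(\gamma-2)w_k+\psi(d')\big].\end{aligned}\tag{7}$$

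To see this, write $\Delta(x)=g(x+X)-g(X)$. Both $d+X$ and $d'+X$ have $k$th digit $e_k$. So $\Delta(d+i\gamma^{-k})$ equals $\Delta(d)+iw_k$ when $i+e_k\le\gamma-1$, and it equals $\Delta(d')-w_k$ when $i=\gamma-1$ and $e_k=1$. Neither $\Delta(d)$ nor $\Delta(d')$ depends on $e_k$, and taking means gives eqn (7).

ii) Section 2 and eqn (7) remain valid for the weights $w_r=\gamma^{-\beta(r)}$. For these weights eqn (7) is Köppen's recursion (see Montanelli & Yang, 2020, Proposition 2.2). Köppen's function is therefore also an average of the form (3). Lemma 1(a) thus reproves its existence, continuity and monotonicity, which were established by Braun and Griebel (2009).

iii) Our exponents $\beta(2r)$ require more digits of precision at a given level than Sprecher's $\beta(r)$. However, the values he prescribes at numbers with no digit $\gamma-1$, which Köppen retains, cannot be kept together with the rule $\psi(x+1)=\psi(x)+1$ over the whole range of parameters.

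**THEOREM 2**

*Let $\gamma\ge m+3$. Let $\psi^*$ be continuous on $[0,2]$, with $\psi^*(x+1)=\psi^*(x)+1$ for $0\le x\le 1$, and suppose that for every $k$*

$$\psi^*\Big(\sum_{r=1}^ki_r\gamma^{-r}\Big)=\sum_{r=1}^ki_r\gamma^{-\beta(r)}\qquad\text{whenever all }i_r\in\{0,\dots,\gamma-2\}.$$

*Then $f(\mathbf x)=x_2$ has no representation (1) on $\mathcal E^n$ with $\psi^*$ in place of $\psi$.*

*Proof*

By continuity the displayed formula also holds for infinite expansions with such digits. For $0\le q\le m$, the number $qa$ has digits $0,q,q,\dots$, and $qa+\frac1{\gamma-1}$ has digits $1,q+1,q+1,\dots$. None of these exceeds $\gamma-2$, so

$$\psi^*\Big(qa+\frac1{\gamma-1}\Big)-\psi^*(qa)=\sum_{r\ge1}\gamma^{-\beta(r)}=\alpha_2=\alpha_2\,[\psi^*(qa+1)-\psi^*(qa)].$$

Each of the $m+1$ inner sums therefore takes the same value at $(\frac1{\gamma-1},0,\dots,0)$ as at $(0,1,0,\dots,0)$. The function $f$ does not. ■

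This covers, for example, the decimal case $n=2$, $m=4$, $\gamma=10$. We make no claim about eqn (1) for Köppen's function when $\gamma=m+2$. Theorem 1 and Corollary 1 include that case for the function $\psi$ of Section 2.

## 6. NOTES ON THE SMOOTHNESS OF $\psi$

Sprecher (1997) also describes his inner function as Hölder continuous and singular. Neither property was used above, but both hold for our $\psi$.

**THEOREM 3**

*Let $\lambda=\ln2/\ln\gamma$. Then $\psi(x+h)-\psi(x)\le3h^\lambda$ for all $x$ and $0<h\le1$. Moreover $\psi'=0$ almost everywhere.*

*Proof*

For $r\ge1$ we have $i_r=\lfloor\gamma^rx\rfloor-\gamma\lfloor\gamma^{r-1}x\rfloor$. Since $w_r\le\gamma^{-2r}$, eqn (2) can be rearranged as

$$g(x)=\sum_{r\ge0}c_r\lfloor\gamma^rx\rfloor,\qquad c_r=w_r-\gamma w_{r+1}>0,\qquad\sum_{r\ge0}c_r\gamma^r=1.$$

The fractional part of $\gamma^rX$ has the same distribution as $X$. Hence $\psi$ is a series of dilates of one Cantor staircase:

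$$\psi(x)=\sum_{r\ge0}c_r\,C(\gamma^rx),\qquad C(x)=\mathbb E\lfloor x+X\rfloor.\tag{8}$$

For $0<h\le\delta_k$, the increment $C(x+h)-C(x)$ is the probability that $X$ lies, modulo 1, in a certain half-open interval of length $h$. All values of $X$ lie in $[0,\frac15]$, and two that differ in one of their first $k$ digits are at least $\delta_k$ apart. The event therefore fixes $e_1,\dots,e_k$, and its probability is at most $2^{-k}$.

Note that $\delta_0\ge\frac45$. If $\delta_{k+1}<h\le\delta_k$, the increment is at most $2^{-k}=2(\delta_{k+1}/\delta_0)^\lambda\le3h^\lambda$. If $h>\delta_0$, it is at most $h+1\le3h$. Thus $C(x+h)-C(x)\le3\max(h,h^\lambda)$ for all $h>0$. For $h\le1$, eqn (8) now gives

$$\psi(x+h)-\psi(x)\le\sum_{r\ge0}c_r\cdot3\gamma^rh^\lambda=3h^\lambda.$$

Finally, the compact set $K$ of possible values of $X$ is covered, for each $k$, by $2^k$ intervals of length $\gamma^{-k}$, so it has measure zero. The function $C$ is locally constant outside the closed null set $\mathbb Z-K$. By Fubini's differentiation theorem, a convergent series of nondecreasing functions may be differentiated term by term almost everywhere. Applied to eqn (8), this gives $\psi'=0$ almost everywhere. ■

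## MATHEMATICAL SYMBOLS

| Symbol | Meaning |
|---|---|
| $\mathcal E^n$ | the cube $[0,1]^n$ |
| $\mathbf x_q$ | $(x_1+qa,\dots,x_n+qa)$ |
| $N_r$, $w_r$ | $\gamma^{\beta(r)}$ and $\gamma^{-\beta(2r)}$ |
| $g$ | the digit-spreading function of eqn (2) |
| $X$ | random number with independent base-$\gamma$ digits 0 and 1 |
| $\mathbb E$ | mean with respect to $X$ |
| $D_k$, $G_k$ | the grids $\gamma^{-k}\mathbb Z$ and $D_k^n\cap\mathcal E^n$ |
| $\mathbf d^q$ | $\mathbf d$ with $q\sum_{r=2}^k\gamma^{-r}$ added to each coordinate |
| $\delta_k$ | $\frac{\gamma-2}{\gamma-1}\gamma^{-k}$, the side of the cubes $S_k(\mathbf d)$ |
| $b_k$ | $\big(\sum_{r>k}w_r\big)\big(\sum_p\alpha_p\big)$ |
| $\lVert\cdot\rVert$ | uniform norm |
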